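# Approximation of Euclidean Dispersion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can approximate the largest radius for which k congruent disks fit into a polygonal region with holes. Unless P = NP, no polynomial-time algorithm achieves a constant factor above √(7/10) = 0.8366…. For every fixed ε > 0, we achieve the factor (3+4√3)/13 − ε = 0.7637… − ε, in time polynomial in k and the size of the input. The best earlier factor we know of for packing disks among obstacles is 2/3. The same algorithm achieves 4/5 − ε for Euclidean dispersion with boundaries. These results respond to a question of Baur and Fekete on bounds for norms other than L∞.

**Key Words.** Disk packing, Dispersion, Geometric optimization, Stable matching, Hardness of approximation.

## 1. Introduction: Packing Disks and Dispersing Points

A packing problem can be relaxed by allowing fewer objects or by allowing smaller ones. For congruent disks or squares, the shifting strategy of Hochbaum and Maass [7] gives an approximation scheme for the number of objects. When that number is prescribed, as in the location of undesirable facilities, it is the size that must be approximated.

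Let P be a polygonal region with rational vertices, possibly with holes. The *clearance* cl(p) of a point p is its Euclidean distance from the complement of P. For β ∈ {1/2, 1}, the *value* of a finite set S is the largest d such that

|p − q| ≥ d for all distinct p, q ∈ S, and cl(p) ≥ βd for all p ∈ S.

DISP(β)
*Input:* A polygonal region P and a positive integer k.
*Task:* Find k points whose value is maximum. This maximum is called OPT.

In the terminology of Baur and Fekete [1], DISP(1) is *dispersion with boundaries*. DISP(1/2) is *dispersional packing*: it asks for k nonoverlapping disks of maximum diameter. Geodesic distances give the same problems, since two points of clearance at least d/2 at distance less than d see each other.

For dispersion with boundaries in rectilinear regions under the L∞ norm, Baur and Fekete give a 2/3 approximation and rule out factors above 13/14. For other norms they sketch why some constant below 1 cannot be exceeded, and they ask for tighter bounds. Benkert et al. [2] obtain the factor 2/3 for packing disks into a rectangle with unit disks as obstacles. We know of no improvement on that factor, and of no explicit hardness constant for DISP(1/2).

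The algorithm of [1] uses the fact that enough shrinking always makes room for a constant fraction of additional objects. These pay for the objects lost by the shifting strategy. At the factors considered here, shrinking need not make room for even one more disk.

We compare two packings instead, matching nearby disks. Matched disks can slide to their partners, so one packing can be blended into the other without loss. An unmatched disk may be lost in the blend, but it can be inserted into the other packing. A linear program makes the two packings symmetric in distribution, and the insertions then pay for the losses.

Several ingredients are borrowed. The reduction follows the pattern used for unit disk graphs by Clark, Colbourn, and Johnson [3]. The matching is the stable matching [4] of two point sets, as studied in [8]. Moving matched disks simultaneously along segments is used in motion planning by Turpin, Michael, and Kumar [10]. The linear program imposes local consistency in the spirit of Sherali and Adams [9], and the final averaging is a form of shifting [7].

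Section 2 proves the upper bound √(7/10) for DISP(1/2). Section 3 gives the algorithm for both values of β.

## 2. An Upper Bound for Packing Disks

We write D(x, r) for the closed disk with center x and radius r.

**THEOREM 1.** *Let c > √(7/10) be a constant. Unless P = NP, no algorithm that is polynomial in k and the input size approximates* DISP(1/2) *within the factor c, even for connected polygonal regions with holes.*

PROOF. We reduce from maximum independent set in connected planar graphs G of maximum degree three, which is NP-hard [5]. Write α(G) for the independence number. We draw a subdivision of G with edges of length 4 and put a disk of radius √10 around each vertex. We then show that all disks of radius above √7 in this region behave like vertices.

### 2.1. *Layout and Parity Components*

**LEMMA 2.** *In polynomial time we can construct a triangle-free graph H, obtained by subdividing each edge of G an even number of times, with a straight-line drawing in which*

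1. *adjacent vertices have distance 4;*
2. *nonadjacent vertices have distance greater than 2√10;*
3. *any two edges at a vertex form an angle of at most 120°.*

PROOF. Represent the hexagonal lattice on ℤ² by all horizontal edges, together with the vertical edges from (i, j) to (i, j+1) for even i + j. Draw (i, j) at

(2√3·i, 6j + (−1)^(i+j)).

Edges have length 4, angles are 120°, and nonadjacent vertices have distance at least 4√3 > 2√10. So every induced subgraph has properties 1–3.

The rows j ≡ 0 and the columns i ≡ 0, 1 (mod 40) induce a subdivided square grid in which each grid point is split into two adjacent vertices. One of them carries the paths going left and up, and the other those going right and down.

Compute a planar drawing of G in a square grid of polynomial size, with edges drawn as grid paths [11]. By refining the grid and adding detours, we may assume that every edge contains a horizontal unit segment. Replace each unit segment by its lattice path. At a split grid point, include the connecting edge if both of its ends are used. Since all degrees are at most three, we obtain a subdivision of G that is an induced subgraph of the lattice.

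It remains to correct parities. Suppose that an edge of G has become a path of even length. In the middle of one of its horizontal lattice paths, take 12 consecutive edges with directions −30°, 30°, …, −30°, 30°. Replace them by 13 edges of length 4 with directions

−30°, 45°, −15°, 60°, 0°, −60°, 15°, −45°, 30°, −γ, γ, −γ, γ,

where

cos γ = (5√3 − 2 − √2 − 2 cos 15°)/4, so that 34° < γ < 35°.

Both sequences have displacement (24√3, 0).

All changes of direction, including those at the two ends, lie between 60° and 75°. This gives property 3. It also shows that vertices two steps apart have distance at least 8 cos 37.5° > 6.34 > 2√10. Any three consecutive edges of the modified horizontal path advance by at least 4(1/2 + 1/2 + √2/2) > 2√10 in the x-direction. Finally, the new vertices stay within distance 4 of the segment joining the ends of the replaced piece, so they are far from all other paths. Hence property 2 is preserved. □

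### 2.2. *Smaller Disks*

Let U be the union of the disks D(s, √10) over all vertices s of H.

**LEMMA 3.** *Suppose that D(x, r) ⊆ U with r > √7, and let s be a vertex nearest to x. Then the midpoints of all edges at s lie in the interior of D(x, r).*

PROOF. Put s at the origin, and let Γ be the boundary of D(s, √10). A neighbor 4e, where e is a unit vector, covers the arc {y ∈ Γ : ⟨y, e⟩ ≥ 2}. By property 2, no other disks meet Γ. The arcs are pairwise disjoint because H is triangle-free. Thus a point of Γ outside the relative interiors of the arcs lies on the boundary of U, and has distance at least r from x.

Suppose that x = 0, or that the ray from 0 through x meets Γ in such a point. Then |x| ≤ √10 − r < 0.6. Each midpoint has distance less than 2.6 < √7 from x.

Otherwise the ray meets the interior of an arc. Choose coordinates so that the corresponding neighbor is (4, 0) and x lies on or above the horizontal axis. The arc has the endpoint q = (2, √6). Since s is nearest to x, the point x lies in the triangle with corners 0, (2, 0), q.

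Let p be the point of the segment from 0 to q with |p| = 0.6. The disk D(q, √7) contains (1, 0), (2, 0), q, and p, but not x. By convexity, x lies in the triangle with corners 0, (1, 0), p.

Every midpoint has distance 2 from 0 and at most 2.6 from p. By property 3, its squared distance from (1, 0) is at most 1 + 4 − 4 cos 120° = 7. Its distance from x is therefore at most √7 < r. □

### 2.3. *The Region*

Choose a constant 0 < η < 1 with c(√10 − η) > √7. For each vertex s, take a convex polygon with rational vertices that contains D(s, √10 − η) and lies in D(s, √10). A constant number of corners suffices. The union P of these polygons is a connected polygonal region of polynomial size.

If α(H) ≥ k, then property 2 gives k disjoint disks of radius √10 − η in P. Conversely, consider k nonoverlapping disks of radius above √7 in P ⊆ U. By Lemma 3, the vertices nearest to their centers are distinct and nonadjacent, so α(H) ≥ k.

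A c-approximation therefore decides whether α(H) ≥ k. Subdividing an edge twice raises the independence number by exactly one, so this determines α(G). □

## 3. A 0.763 Approximation Algorithm

The algorithm uses the following constants.

| β | ρ | w = β(1−ρ) | κ = ρ − w |
|---|---|---|---|
| 1/2 | (3+4√3)/13 = 0.7637… | 0.1181… | (6√3−2)/13 = 0.6455… |
| 1 | 4/5 | 1/5 | 3/5 |

In both cases

κ + w = ρ and κ² + ρ² = 1. (1)

Fix an integer m ≥ 10, depending on the desired accuracy, and put δ = 1/m. The region will be scaled so that OPT is slightly larger than 1.

**DEFINITION 4.**

- A *site* is a point of δℤ² with clearance at least β. A *packing* is a set of sites with pairwise distances at least 1.
- For packings A and B, a *link* is a pair (a, b) ∈ A × B with |a − b| ≤ κ. The links form a bipartite graph, in which a site of A ∩ B counts as two vertices.
- The *rank* of a link consists of its length and the unordered pair of residues of its ends modulo 2ℤ². Ranks are ordered by length, with ties broken in a fixed way. The number h of possible ranks is a constant.
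- The matching M(A, B) is obtained by scanning the links by increasing rank and accepting each link whose ends are both free. Unmatched vertices are called *single*.

Since 2κ < 2, links with a common vertex have different ranks, so M(A, B) is well defined. It has three properties.

**Stability.** A link outside the matching shares a vertex with an accepted link that is no longer.

**Symmetry.** M(B, A) is obtained by reversing the pairs of M(A, B).

**Locality.** The accepted links at a site c depend only on the points of A and B within distance h of c. Indeed, a decision depends only on chains of adjacent links of decreasing rank, and such a chain has at most h links.

**DEFINITION 5.** Let C be a finite set of sites. Put K = (14m+1)² and W = 4 max{(K+1)(m+7), h+2}. Below, j ranges over the integers.

- C_A is obtained from C by deleting the sites with x-coordinate in some interval [2jW, 2jW+1). For C_B, use the intervals [(2j+1)W, (2j+1)W+1).
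- A site c ∈ C is *central* if its x-coordinate modulo W lies in [W/4, 3W/4]. For such a site, let N(c) = C ∩ D(c, h). Then N(c) ⊆ C_A ∩ C_B.
- The *offsets* are tᵢ = W/4 + (2i+1)(m+7), for i = 0, …, K. The *walls* of an offset t are the lines x = jW + t.
- L_t is the union of the strips 2jW + t ≤ x < (2j+1)W + t, and R_t is its complement. Thus C ∩ L_t ⊆ C_A and C ∩ R_t ⊆ C_B.
- The function θ_t equals 0 in L_t and 1 in R_t, except within distance m of a wall. There it changes linearly in x between these values. It is 1/(2m)-Lipschitz.

**ALGORITHM 6.**
*Input:* a region P and a set C of sites containing a packing of size k.
*Output:* at least k points of value at least ρ − δ.

1. Compute probability distributions of packings A ⊆ C_A and B ⊆ C_B such that
   - A ∩ N(c) and B ∩ N(c) have the same distribution for every central c;
   - E|A ∩ L_t| + E|B ∩ R_t| ≥ k for every offset t.
2. **For all** A and B in the two supports **and all** offsets t, build a set S(A, B, t):
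   - (a) For every (a, b) ∈ M(A, B), take the point (1−θ)a + θb, where θ = θ_t((a+b)/2).
   - (b) Add the singles of A in L_t and the singles of B in R_t that have distance greater than m + 2 from the walls.
   - (c) The *candidates* are the central singles of B in L_t and of A in R_t that have distance greater than m + 6 from the walls. Choose a maximal set of candidates with pairwise distances at least 7. Insert each of them as in Lemma 10.
3. Return the largest set built.

**THEOREM 7.** *For every fixed ε > 0, there is a deterministic algorithm, polynomial in k and the input size, that approximates* DISP(1/2) *within* (3+4√3)/13 − ε *and* DISP(1) *within* 4/5 − ε.

We first show that Step 1 can be carried out.

**LEMMA 8.** *Distributions as in Step 1 exist. For fixed m, they can be computed in polynomial time, with supports of size O(|C|).*

PROOF. The set C_A lies in vertical strips of width less than 2W, and sites in different strips have distance greater than 1. Order its sites as c₁, c₂, … by strip, then by y-coordinate, then by x-coordinate. There is a constant ℓ such that two sites of one strip at distance at most 2h are fewer than ℓ positions apart.

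Form a layered directed graph. The nodes of layer i are the packings contained in {c_j : i − ℓ < j ≤ i}. Join nodes of consecutive layers if they agree on their common sites, and add a source and a sink. The graph has size O(|C|), and its source–sink paths correspond to the packings in C_A.

A distribution of packings gives a unit flow. Conversely, a unit flow decomposes into O(|C|) weighted paths. For central c, the set A ∩ N(c) can be read from the node used in one layer. Its distribution is therefore a linear function of the flow, and so is E|A ∩ L_t|.

Do the same for C_B. Step 1 becomes a linear feasibility problem in two flows. If O ⊆ C is a packing of size k, then the deterministic choice A = O ∩ C_A, B = O ∩ C_B is feasible. □

The geometric lemmas use the identity

|x − (1−θ)a − θb|² = (1−θ)|x−a|² + θ|x−b|² − θ(1−θ)|a−b|². (2)

**LEMMA 9.** *For each θ ∈ [0, 1], the points (1−θ)a + θb with (a, b) ∈ M(A, B) have clearance at least βρ and pairwise distances at least ρ.*

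PROOF. For x outside P, the right side of (2) is at least

β² − κ²/4 ≥ β²(1 − κ²) = β²ρ².

For two matched pairs (a, b) and (a′, b′), the vectors a − a′ and b − b′ have length at least 1 and differ by at most 2κ. By (2), each convex combination of them has squared length at least 1 − κ² = ρ². □

**LEMMA 10.** *Let b be a single of B. The points of A in D(b, 3) can be moved within that disk so that, together with b and the other points of A, they form |A| + 1 points of value at least ρ. The same holds with A and B exchanged.*

PROOF. Put b at the origin and let θ = 2ρ − 1. We slide the points of A that are close to b and push the others outward.

*Sliding.* Let a ∈ A with |a| < κ. Since b is single, stability gives a partner a* ∈ B with |a − a*| ≤ |a|. As |a*| ≥ 1, we have |a| ≥ 1/2. Move a to z = (1−θ)a + θa*. By (2),

|z|² ≥ θ + (1−θ)²|a|² ≥ θ + (1−θ)²/4 = (1+θ)²/4 = ρ².

So z is far enough from b. Lemma 9 gives the required clearances and mutual distances of all slid points. We also have

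|z| ≤ (1+θ)κ = 2ρκ ≤ 1. (3)

*Pushing.* Move a point of A at distance r ≥ κ from the origin radially to distance

g(r) = r + w·min{1, max{0, 3 − r}}.

Points outside D(b, 3) stay fixed, and points inside remain inside. Clearances remain at least β − w = βρ, and distances from b are at least κ + w = ρ.

Two points at radii r and s, enclosing the angle φ, end at squared distance

(g(r) − g(s))² + 2g(r)g(s)(1 − cos φ).

Since g(r) ≥ r and g has slope at least 1 − w ≥ ρ, this is at least ρ² times their original squared distance.

*A slid point and a pushed point.* Let a, a*, z be as above, and let a′ ∈ A with |a′| ≥ κ. If |a′| > 2, then (3) suffices. Otherwise a′ moves to a′ + we, where e = a′/|a′|.

We claim that |a′ − a*| ≥ 1/2. If not, then |a − a*| > 1/2, so (a′, a*) is a link shorter than the accepted link at a*. By stability, a′ has a partner at distance less than 1/2. That partner differs from a* and is at distance less than 1 from it, which is impossible in B. The claim and (2) give

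|a′ − z|² ≥ 1 − 3θ/4 − κ²/4.

The vector a′ − a has length at least 1. Its component along e is positive because |a′| > |a|, and its component orthogonal to e has length at most |a| < κ. By (1), ⟨a′ − a, e⟩ ≥ ρ. Since |z − a| ≤ θκ, it follows that ⟨a′ − z, e⟩ ≥ ρ − θκ. Hence

|a′ + we − z|² ≥ 1 − 3θ/4 − κ²/4 + 2w(ρ − θκ) + w².

For β = 1/2 the right side exceeds 0.61, whereas ρ² < 0.59. For β = 1 it equals 0.676, whereas ρ² = 0.64. □

**LEMMA 11.** *The points of S(A, B, t) have clearance at least βρ and pairwise distances at least ρ − δ.*

PROOF. The clearances follow from Lemmas 9 and 10.

Suppose that two points from Step 2(a) have distance less than 1. The midpoints of their links have distance less than 1 + κ < 2, so the two values of θ differ by at most δ. Making these values equal moves one point by at most κδ. By Lemma 9, the original distance is at least ρ − δ.

Next consider a single a ∈ A added in Step 2(b). A point from Step 2(a) at distance less than 1 from a would have θ = 0. It would then be another point of A, which is impossible. The same argument applies to singles of B. Singles from the same packing have distance at least 1, and retained singles from different packings have distance greater than 2m + 4.

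Finally, let b ∈ B be a chosen candidate; the other case is symmetric. Before Step 2(c), the constructed set agrees with A in D(b, 4). By Lemma 10, the points inserted or moved for b have distance at least ρ from each other and from the unchanged points in D(b, 4). They lie in D(b, 3), so they have distance at least 1 from everything outside D(b, 4). They also have distance at least 1 from the points inserted or moved for any other chosen candidate. □

**LEMMA 12.** *One of the sets S(A, B, t) has at least k points.*

PROOF. Draw A and B independently, and write M = M(A, B). For central c, the sets A ∩ N(c) and B ∩ N(c) are independent and identically distributed. By locality and symmetry,

Pr[(c, q) ∈ M] = Pr[(q, c) ∈ M] for every site q. (4)

For the same reason, c is a single of A and a single of B with the same probability. Call it π(c).

Let Π be the sum of π(c) over all central sites, and let Π_t be the sum over the sites of C within distance m + 6 of the walls of t. These sites are central, and they form disjoint sets for the K + 1 offsets. Fix an offset t with Π_t ≤ Π/(K+1).

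Let X be the number of singles of A in L_t plus the number of singles of B in R_t. With brackets denoting indicators,

|A ∩ L_t| + |B ∩ R_t| = |M| + X + Σ_{(a,b)∈M} ([a ∈ L_t] − [b ∈ L_t]).

Only links crossing a wall contribute to the sum, and their ends are central. By (4), the contributions of (p, q) and (q, p) cancel in expectation. Step 1 therefore gives E(|M| + X) ≥ k.

Steps 2(a) and 2(b) produce |M| + X points, except for the singles omitted near the walls. The expected number omitted is at most Π_t.

The expected number of candidates is Π − Π_t. A disk of radius 7 around a site contains at most K sites, so Step 2(c) inserts at least a 1/K fraction of the candidates. Altogether,

E|S(A, B, t)| ≥ k − Π_t + (Π − Π_t)/K ≥ k. □

PROOF OF THEOREM 7. By Lemmas 8, 11, and 12, Algorithm 6 is correct and polynomial for fixed m. It remains to find the sites and the scale.

Suppose that OPT ≥ 1 + 4δ. An optimal solution then lies in the set F of points with clearance at least β + 2δ. Rounding its points to nearest grid points gives a packing of size k.

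If P has n vertices, then F is bounded by pieces of O(n) lines and circles. From their arrangement we can compute, in polynomial time, a point in each component of F and a grid point within distance δ of it. These grid points are sites. Starting from them, explore all sites reachable by horizontal, vertical, or diagonal grid steps through sites.

Stop early if k(2m+1)² sites have been found. A greedy choice among them then gives a packing of size k. If the search finishes before that, it has found every nearest grid point of every point of F, because the nearest grid points along a path in F form a connected set of sites. In both cases we have a set C of O(k) sites containing a packing of size k.

Run Algorithm 6 on C, keep k of its points, and round each to a rational point with error at most δ. The value is at least ρ − 3δ.

For an input of bit length N, OPT lies between 2^(−poly(N))/k and 2^(poly(N)). Try all powers d of 1 + δ in a slightly larger range, scaling P by 1/d and skipping scales at which Step 1 is infeasible. Return the best solution found. There are polynomially many scales, and one of them satisfies

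1 + 4δ ≤ OPT/d < (1 + 4δ)(1 + δ).

The approximation factor is thus at least (ρ − 3δ)/((1 + 4δ)(1 + δ)). This is at least ρ − ε for a suitable m = O(1/ε). □

Lemmas 8–12 use the region only through the clearance function. For a rectangle with disk obstacles, F is again bounded by segments and circular arcs. The factor 0.763 therefore also applies to the problem of Benkert et al. [2], in time polynomial in the input size and the number of disks to be placed.

## 4. Conclusions

Unless P = NP, the approximation threshold for packing k congruent disks into a polygonal region with holes lies between 0.7637 and 0.8367. We do not claim that either bound is tight.

Our lower bound is determined by the two equations in (1). Matched disks can slide over distances up to √(1 − ρ²), while pushing alone clears a disk only if it starts at distance at least ρ − w. For larger ρ, some distances fall between these ranges, and a further operation would be needed.

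For Euclidean dispersion with boundaries, we have proved the guarantee 4/5 − ε but no explicit upper bound. Lemma 3 does not transfer, since the empty disks required around different points of a solution may overlap.

The running time has the form f(ε) times a fixed polynomial, but f is very large. Unlike the bound in [1], it is polynomial in k rather than log k, as the algorithm lists all the points. Finally, Lemmas 9 and 10 hold in every dimension, whereas Lemma 8 relies on strips of bounded width. We leave open whether the same factors can be achieved for balls in three dimensions.
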